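# RANDOM PERTURBATION OF NON-NORMAL MATRICES AND MATRIX SPARSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Bauer–Fike theorem for random perturbations. Let $A$ be any $n\times n$ matrix, and let $E$ have independent centered entries of variance at most $\rho$ and modulus at most $L$. With high probability, every eigenvalue $z$ of $A+E$ satisfies
$$\sqrt\rho\,\|(z-A)^{-1}\|_F+CL(\log n)^{9/2}\,\|(z-A)^{-1}\|>1 .$$
The first coefficient is optimal, and the second is optimal up to the logarithmic factor. We give applications to the eigenvalues of sparsified and partially observed matrices.

## 1. Introduction

The spectrum of a large matrix is often computed from an imperfect copy. Entries may be noisy or missing, or they may have been discarded to save time. In each case one works with $A+E$ in place of $A$, where $E$ is random.

Classical perturbation bounds measure $E$ by its norm. O'Rourke, Vu and Wang [15] showed that this is wasteful for the singular values of a low rank matrix. In particular, random sparsification causes a relative error that is the square of the classical estimate. They suggested that gains of this kind should occur in many other settings.

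In this paper, we determine the gain for the eigenvalues of an arbitrary square matrix, when the noise has independent rows. Nothing is assumed about the rank, the norm or the eigenvectors of $A$, which need not be diagonalizable. The role of the rank is taken over by the Frobenius norm of the resolvent. The resulting inequality holds for every $n$, allows sparse noise, and has the sharp leading constant.

The proof adds the rows of $E$ one at a time and follows two scalar functions of the resolvent. It uses neither a local law nor the counting of paths.

Section 2 states the main results, and Section 3 proves the main theorem. Section 4 derives bounds for outlying eigenvalues and invariant subspaces. Section 5 treats sparsification and recovery. Two calculations are placed in the appendices.

**1.1. Notation.** Matrices are complex and $n\times n$. We write $\|M\|$ for the spectral norm, $\|M\|_F$ for the Frobenius norm, $s_{\min}(M)$ for the least singular value, and $\|M\|_1=\sum_{i,j}|m_{ij}|$. The resolvent of $A$ is $R(z)=(z-A)^{-1}$, and its norms are $+\infty$ on the spectrum of $A$. Eigenvalues are counted with algebraic multiplicity. Constants $C$, and those implied by $O(\cdot)$, are absolute.

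## 2. New results

**Question 1.** Given an arbitrary matrix $A$, where can a random perturbation move its eigenvalues?

For a worst-case perturbation, the answer is classical [6].

**Theorem 2** (Bauer–Fike). *Every eigenvalue $z$ of $A+E$ satisfies $\|E\|\,\|R(z)\|\ge1$.*

For Gaussian entries of variance $\rho$, the norm $\|E\|$ is about $2\sqrt{n\rho}$. We will essentially replace $2\sqrt n\,\|R(z)\|$ by $\|R(z)\|_F$, which can be smaller by a factor of order $\sqrt n$.

**Definition 3.** Let $0<\rho\le L^2$. A random matrix $E$ is a *$(\rho,L)$-noise* if its rows $\xi_1^*,\dots,\xi_n^*$ are independent, and each $\xi=\xi_k$ satisfies $\mathbb E\xi=0$, $\mathbb E\xi\xi^*\preceq\rho I$ and
$$\mathbb P(\xi\in\mathcal C)\,\mathbb P(\operatorname{dist}(\xi,\mathcal C)>t)\le e^{-t^2/16L^2}\tag{1}$$
for all closed convex sets $\mathcal C\subset\mathbb C^n$ and all $t>0$.

Independent centered entries with variance at most $\rho$ and modulus at most $L$ qualify, by Talagrand's inequality [14]. For such entries the condition $\rho\le L^2$ costs nothing, since $\rho$ can be lowered to $L^2$. Independent centered Gaussian rows with covariance at most $\rho I$ qualify with $L=\sqrt\rho$.

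Fix $0<\eta\le1/2$ and a sufficiently large absolute constant $C_*$. Set
$$\Lambda=\log\frac{8n}\eta,\qquad \tau=C_*L\Lambda^{9/2},\qquad \omega(z)=\sqrt\rho\,\|R(z)\|_F+\tau\|R(z)\| .$$

**Theorem 4.** *Let $A$ be any matrix and $E$ a $(\rho,L)$-noise. With probability at least $1-\eta$, all of the following hold.*

*(a) Every eigenvalue of $A+E$ lies in $\Omega=\{z:\omega(z)>1\}$. Each connected component of $\Omega$ contains as many eigenvalues of $A+E$ as of $A$.*

*(b) For every $z\notin\Omega$,*
$$\|(z-A-E)^{-1}\|\le \frac{C\Lambda^2\,\|R(z)\|}{(1-\rho\|R(z)\|_F^2)^{3/2}} .$$

*(c) For every $z$ with $\omega(z)\le1/2$,*
$$\|(z-A-E)^{-1}-R(z)\|\le C\Lambda^2\,\omega(z)\,\|R(z)\| .$$

Three examples show what the two terms of $\omega$ do.

- Let $A=0$ and let $E$ have standard complex Gaussian entries. Then $\Omega$ is the disc of radius $\sqrt n+\tau$. The true spectral radius is $\sqrt n+(\frac12+o(1))\sqrt{\log n}$ [17]. So the coefficient of $\|R(z)\|_F$ cannot be lowered, and $\tau$ must contain a power of the logarithm.
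- Let $A$ be diagonal with widely separated entries. Let $E$ be diagonal, each entry being $\pm L$ with total probability $\rho/L^2\ge1/n$, and zero otherwise. With probability above $1/2$, some eigenvalue moves by $L$. So $\tau$ must be at least of order $L$ even when $\rho\ll L^2$.
- Let $A$ be the nilpotent Jordan block. For $|z|>1$ we have $\|R(z)\|_F^2\le n/(|z|^2-1)$ and $\|R(z)\|\le1/(|z|-1)$. Hence $A+E$ has spectral radius at most $1+2n\rho+2\tau$. For Gaussian noise, the bound $\|A\|+\|E\|$ gives only about $1+2\sqrt{n\rho}$. The quadratic gain thus appears for a matrix of rank $n-1$.

For the resolvent bound, the threshold $\rho\|R(z)\|_F^2=1$ is the right one for every $A$.

**Theorem 5.** *Let $E$ have independent circular complex Gaussian entries of variance $\rho$. Let $A$ be any matrix, and let $z$ be a point outside its spectrum with $\rho\|R(z)\|_F^2\ge1+\delta$, where $0<\delta\le1$. Then for all $t\ge1$,*
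$$\mathbb P\big(s_{\min}(z-A-E)>t\sqrt{\rho/\delta}\,\big)\le Ct^{-4}.$$

To compare the two theorems, fix $\delta$ and suppose that $s_{\min}(z-A)\gg\sqrt\rho\,\Lambda^{9/2}$. If $\rho\|R(z)\|_F^2\le1-\delta$, Gaussian noise reduces the least singular value by a factor of at most $O(\delta^{-3/2}\Lambda^2)$. If $\rho\|R(z)\|_F^2\ge1+\delta$, it reduces it to at most the order of a single entry of $E$.

We now turn to earlier work. Frobenius norms appear in Stewart's first-order theory of random perturbations [22]. The set $\{\rho\|R(z)\|_F^2\ge1\}$ is familiar from limit theorems, where it describes the support of the limiting spectral distribution [8, 9]. For i.i.d. noise of variance $1/n$, Tao [23] located the outliers when $A$ has bounded rank. Bordenave and Capitaine [8] treated convergent sequences of bounded matrices of any rank.

The closest result is due to Campbell, Cipolloni, Erdős and Ji [12]. For i.i.d. noise, and under regularity assumptions on $A$, they exclude outliers beyond the natural fluctuation scale and count the eigenvalues in each component. They also prove edge universality, which we do not address. Theorem 4 needs no assumption on $A$, and it covers sparse and non-identically distributed noise.

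The non-asymptotic inequalities of [3, 11] do apply to every $A$, through the Hermitian dilation of $z-A-E$. With equal variances, however, their additive error is at least of order $n^{1/4}\sqrt\rho$. For Gaussian noise, Theorem 4 works down to $s_{\min}(z-A)$ of order $\sqrt\rho\,\Lambda^{9/2}$. A different pseudospectrum, designed for sampling error in data-driven matrices, is studied in [25].

**Remark 6.** Theorem 4 uses only an upper bound on the variances. When $A=0$, the results of [2, 7] exploit unequal variances and can be sharper. The independence of the rows is essential: a symmetric Wigner matrix has eigenvalues near $2\sqrt{n\rho}$. We have not optimized the powers of $\Lambda$.

## 3. Proof of Theorem 4

**3.1. The intuition.** Add the rows of $E$ in order. Let $G$ be the current resolvent, and let $T$ be the sum of the squared lengths of those columns of $G$ whose rows have not yet been added.

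Adding row $k$ multiplies $G$ on the left by roughly $I+g\xi_k^*$, where $g$ is the $k$th column of $G$. On average, this stretches squared lengths by a factor of at most about $1+\rho\|g\|^2$. At the same time, $g$ leaves the sum. The net change in $T$ is therefore at most about
$$\rho\|g\|^2T-\|g\|^2=-(1-\rho T)\|g\|^2 .$$
So the condition $\rho T<1$ sustains itself. At the start, it reads $\rho\|R\|_F^2<1$.

The fluctuations are small as long as the remaining columns do not concentrate in one direction. We control this with a trace exponential whose parameter decreases along the way.

Following a trace potential through rank one updates is an idea from [5, 20]. The trace exponential is standard in matrix concentration [24], and the moving parameter resembles the method of characteristics [19].

**3.2. A single resolvent.** In this subsection and in Appendix A, $\Lambda$ is any number with $\Lambda\ge\log(8n)$.

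**Proposition 7.** *There is an absolute constant $C_0\ge1$ with the following property. Let $E$ be a $(\rho,L)$-noise and $R\neq0$ a deterministic matrix with*
$$\Delta:=1-\rho\|R\|_F^2\ \ge\ C_0\Lambda^{9/2}L\|R\| .\tag{2}$$
*With probability at least $1-3e^{-\Lambda}$, the matrix $I-RE$ is invertible and*
$$\|(I-RE)^{-1}R\|\le C_0\Lambda^2\Delta^{-3/2}\|R\| .$$

If $\Delta<1/2$, then $L\|R\|\ge\sqrt{\rho/n}\,\|R\|_F\ge(2n)^{-1/2}$. Thus (2) always gives
$$\Delta\ge\frac1{2\sqrt n}\ge2e^{-\Lambda}.\tag{3}$$

Let $E_k=\sum_{j\le k}e_j\xi_j^*$, and let $J_k$ be the projection onto the coordinates $k+1,\dots,n$. Whenever the inverse exists, put
$$G_k=(I-RE_k)^{-1}R,\qquad g_k=G_{k-1}e_k,\qquad H_k=G_k\Big(J_k+\frac\Delta2I\Big)G_k^* .$$
The term $\frac\Delta2I$ is included so that $H_n$ still controls $G_n$.

Write $H=H_{k-1}$, $g=g_k$, $\xi=\xi_k$ and
$$u=\xi^*g,\qquad v=\frac g{1-u},\qquad w=H\xi .$$
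We have $I-RE_k=(I-RE_{k-1})(I-g\xi^*)$. So if $u\ne1$, then $G_k=(I+v\xi^*)G_{k-1}$, and $H_k=(I+v\xi^*)(H-gg^*)(I+v\xi^*)^*$. Since $(I+v\xi^*)g=v$, we obtain
$$H_k=H+vw^*+wv^*-(1-\xi^*H\xi)\,vv^*,\qquad gg^*\preceq H.\tag{4}$$

Let $\varepsilon$ be a small absolute constant, chosen in Appendix A, and set
$$K=\frac\Lambda\varepsilon,\qquad d_0=e^{-8}\Delta,\qquad b=\frac{d_0^2}{4K^3\|R\|^2},\qquad N_*=\min\Big\{n,\frac b{\rho K^3}\Big\}.$$
If $C_0$ is large in terms of $\varepsilon$, then (2) gives
$$b\ge K^6L^2,\qquad\text{and hence}\qquad N_*\ge1.\tag{5}$$
The following quantities depend only on the first $k-1$ rows:
$$t_k=\sum_{j\le k}\rho\|g_j\|^2,\qquad d_k=d_0e^{(1+1/\Lambda)t_k},\qquad\beta_k=b/d_k .$$
With $\varphi(x)=e^x-1-x$, define
$$D_k=1-\rho\operatorname{tr}H_k,\qquad S_k=\Big(1-\frac1\Lambda\Big)t_k-\log\frac{D_k}{D_0},\qquad N_k=\operatorname{tr}\varphi(\beta_kH_k).$$
Call time $k$ *good* if $G_k$ exists, $D_k>0$, $S_k\le1$ and $N_k\le N_*$.

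Time $0$ is good. Indeed, $D_0\ge\Delta/2$ and $\beta_0\|H_0\|\le2\beta_0\|R\|^2=d_0/2K^3\le1/2$. Since $\varphi(x)\le x^2$ on $[0,1]$ and $\operatorname{tr}H_0\le1/\rho$,
$$N_0\le\beta_0^2\operatorname{tr}H_0^2\le\min\Big\{\frac n4,\frac b{2\rho K^3}\Big\}\le\frac{N_*}2 .\tag{6}$$

At a good time, $1\ge D_k\ge\frac\Delta2e^{(1-1/\Lambda)t_k-1}$. By (3) this forces $t_k\le3\Lambda$, and so $D_k/d_k\ge\frac12e^{7-2t_k/\Lambda}\ge1$. Also $e^x\le2\varphi(x)+2$. Therefore, at a good time,
$$d_k\le D_k\le1,\qquad\|e^{\beta_kH_k}\|\le4N_*,\qquad\beta_k\|H_k\|\le\Lambda.\tag{7}$$

**Lemma 8.** *Condition on the first $k-1$ rows, and suppose that times $0,\dots,k-1$ are good. There is an event $\mathcal E_k$ of probability at least $1-e^{-2\Lambda}$ on which $G_k$ exists and $D_k>0$, and*
$$\mathbb E\big[e^{\Lambda(S_k-S_{k-1})}\mathbf 1_{\mathcal E_k}\big]\le1,\qquad\mathbb E\big[e^{2\Lambda(N_k-N_{k-1})/N_*}\mathbf 1_{\mathcal E_k}\big]\le1 .$$

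We prove this lemma in Appendix A.

*Proof of Proposition 7.* Let $\nu$ be the first $k$ for which $\mathcal E_k$ fails or time $k$ is not good. Stop the processes $e^{\Lambda S_k}$ and $e^{2\Lambda(N_k-N_0)/N_*}$ at $\nu$, and set them to zero from then on if $\mathcal E_\nu$ fails. By Lemma 8, they are nonnegative supermartingales starting at $1$.

If $\nu\le n$ and $\mathcal E_\nu$ holds, then by (6) one of them exceeds $e^\Lambda$. Hence
$$\mathbb P(\nu\le n)\le ne^{-2\Lambda}+2e^{-\Lambda}\le3e^{-\Lambda}.$$
Otherwise time $n$ is good. Since $H_n=\frac\Delta2G_nG_n^*$, the bounds (7) give
$$\|G_n\|^2\le\frac{2\Lambda}{\Delta b}=\frac{8e^{16}\Lambda K^3\|R\|^2}{\Delta^3}.\qquad\square$$

**3.3. All resolvents at once.** We return to $\Lambda=\log(8n/\eta)$. For non-normal $A$, a grid in the plane fine enough for a union bound can have exponentially many points. We therefore take a net of the resolvents themselves.

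**Proposition 9.** *Let $F(z)$ be a matrix of rational functions whose numerators and common denominator have degree at most $n$. Let $\mathcal R$ be the set of matrices $R=\zeta F(z)$, with $\zeta,z\in\mathbb C$ and $z$ not a zero of the denominator, that satisfy $\sqrt\rho\|R\|_F+\tau\|R\|\le1$. Let $E$ be a $(\rho,L)$-noise. With probability at least $1-\eta$, for all $R\in\mathcal R$ the matrix $I-RE$ is invertible and*
$$\|(I-RE)^{-1}R\|\le C\Lambda^2(1-\rho\|R\|_F^2)^{-3/2}\|R\| .\tag{8}$$

*Proof.* By scaling, assume that $L=1$. Put $q=e^\Lambda=8n/\eta$ and $\Delta(R)=1-\rho\|R\|_F^2$. Each $R\in\mathcal R$ has $\|R\|\le1$ and $\Delta(R)\ge\tau\|R\|$.

The real and imaginary parts of the entries of $\zeta F(z)$ are ratios of real polynomials of degree at most $2n+1$ in four real variables, with positive denominator. Compare each of them with every multiple of $q^{-10}$ in $[-1,1]$. The outcomes are determined by the signs of $M\le6n^2q^{10}$ polynomials.

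Any $M\ge4$ polynomials of degree at most $D$ in four real variables have at most $(CMD)^4$ sign patterns, zeros included [16]. Choose one member of $\mathcal R$ for each pattern that occurs. This gives a net of size at most $q^{C_1}$, with $C_1$ absolute, such that every $R\in\mathcal R$ has a net point $R_0$ with $\|R-R_0\|_F\le q^{-8}$.

Apply Proposition 7 to each nonzero net point, with $(C_1+1)\Lambda$ in place of $\Lambda$. This is allowed if $C_*\ge C_0(C_1+1)^{9/2}$, and the total failure probability is at most $3/q\le\eta/2$. Since $\mathbb E\|E\|_F^2\le n^2$, we also have $\|E\|\le q$ outside an event of probability at most $\eta/2$.

Now take $R\in\mathcal R$. If $\|R\|<q^{-2}$, then (8) follows from the Neumann series. Otherwise $0<\|R_0\|\le2\|R\|$, and $\Delta(R_0)\ge\Delta(R)/2$ by (3). Proposition 7 and (2) show that $W_0=(I-R_0E)^{-1}R_0$ has norm at most $\Delta(R_0)^{-1/2}\le q$. So $(I-R_0E)^{-1}=I+W_0E$ has norm at most $2q^2$.

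As $\|(R-R_0)E\|\le q^{-7}$, the matrix $I-RE$ has an inverse of norm at most $4q^2$. Finally,
$$(I-RE)^{-1}R-W_0=(I-RE)^{-1}(R-R_0)(I+EW_0)$$
has norm at most $8q^{-4}\le\|R\|$. Thus the bound for $W_0$ gives (8). $\square$

*Proof of Theorem 4.* Apply Proposition 9 with $F(z)=R(z)$, and note that
$$z-A-\zeta E=(z-A)(I-\zeta R(z)E).$$
For $0\le\zeta\le1$, the eigenvalues of $A+\zeta E$ therefore stay in the open set $\Omega$. They move continuously with $\zeta$, which proves (a). Taking $\zeta=1$ in (8) proves (b).

For (c), the function $\zeta\mapsto(z-A-\zeta E)^{-1}-R(z)$ is holomorphic on the disc $|\zeta|\le1/(2\omega(z))$ and vanishes at $0$. By (8), its norm there is $O(\Lambda^2\|R(z)\|)$. The Schwarz lemma at $\zeta=1$ gives the claim. $\square$

## 4. General perturbation inequalities

Throughout this section, $E$ is a $(\rho,L)$-noise. Recall that $s_{\min}(z-A)$ is the norm of the smallest perturbation of $A$ that has $z$ as an eigenvalue. If $A$ is normal, it is the distance from $z$ to the spectrum. Theorem 2 bounds it by $\|E\|$.

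**Theorem 10.** *Let $A$ have rank $r\le n$. With probability at least $1-\eta$, every eigenvalue $z$ of $A+E$ with $|z|>\sqrt{n\rho}$ satisfies*
$$s_{\min}(z-A)\le\frac{\sqrt\rho\,\min\{\sqrt r,\ \|A\|_F/|z|\}+\tau}{1-\sqrt{n\rho}/|z|}.$$

*Proof.* We may assume that $z$ is not an eigenvalue of $A$. We have $zR(z)=I+AR(z)$. Also $z-A$ acts as the scalar $z$ on $\ker A$, so at most $r$ of its singular values are below $|z|$. These two facts give
$$\|R(z)\|_F\le\frac{\sqrt n}{|z|}+\min\Big\{\sqrt r,\frac{\|A\|_F}{|z|}\Big\}\|R(z)\| .\tag{9}$$
Insert this in the inequality $\omega(z)>1$. $\square$

The bounds for singular values in [15, Theorem 13] contain a term quadratic in $\|E\|$. Theorem 10 has no such term. For incoherent low rank matrices, this advantage of eigenvalues was found in [10, 13]. Incoherence yields smaller errors there, and [10] allows sparser noise.

**Theorem 11.** *With probability at least $1-\eta$, the following holds for every simple closed rectifiable curve $\Gamma$ on which $\omega\le1/2$. The spectral projections $\Pi$ of $A$ and $\tilde\Pi$ of $A+E$ for the interior of $\Gamma$ have equal rank, and*
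$$\|\tilde\Pi-\Pi\|\le C\Lambda^2\int_\Gamma\omega(z)\|R(z)\|\,|dz| .$$

*Proof.* The ranks agree by Theorem 4(a). For the bound, integrate Theorem 4(c) over $\Gamma$. $\square$

For instance, let $A$ be normal of rank $r<n$, and let $\lambda\neq0$ be an eigenvalue at distance $\delta$ from the others. Take $\Gamma$ to be the circle of radius $\delta/2$ about $\lambda$. By (9),
$$\|\tilde\Pi-\Pi\|\le C\Lambda^2\Big(\frac{\sqrt{n\rho}}{|\lambda|}+\frac{\sqrt{r\rho}+\tau}\delta\Big)$$
whenever the expression in parentheses is at most $1/4$.

**Theorem 12.** *For every deterministic $B$, with probability at least $1-\eta$ the spectral radius of $BE$ is at most $\sqrt\rho\|B\|_F+\tau\|B\|$.*

*Proof.* Apply Proposition 9 to the constant function $F=B$. $\square$

## 5. Matrix sparsification and recovery

Consider the sparsifier of [15], with the probabilities capped at $1$. Given $A\ne0$ and $m\ge1$, keep each entry independently with probability
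$$p_{ij}=\min\Big\{1,\ \frac m2\Big(\frac{|a_{ij}|^2}{\|A\|_F^2}+\frac{|a_{ij}|}{\|A\|_1}\Big)\Big\},$$
and divide it by $p_{ij}$ if it is kept. The result $\tilde A$ has at most $m$ nonzero entries on average. The positions $ij$ and $ji$ are sampled independently even if $A$ is symmetric.

**Theorem 13.** *For every square matrix $A\ne0$, Theorem 4 applies to $E=\tilde A-A$ with $L=2\|A\|_1/m$ and $\rho=\min\{2\|A\|_F^2/m,L^2\}$. With probability at least $1-\eta$, every eigenvalue $z$ of $\tilde A$ with $|z|\ge3\|A\|_F\sqrt{n/m}$ satisfies*
$$s_{\min}(z-A)\le C\Big(\frac{\|A\|_F^2}{|z|\sqrt m}+\frac{\|A\|_1}m\Lambda^{9/2}\Big).\tag{10}$$

*Proof.* If $p_{ij}\in\{0,1\}$, then $E_{ij}=0$. Otherwise $|E_{ij}|\le|a_{ij}|/p_{ij}\le L$ and $\mathbb E|E_{ij}|^2\le|a_{ij}|^2/p_{ij}\le2\|A\|_F^2/m$. Now use Theorem 10. $\square$

Put $\epsilon_z=\|A\|_F\sqrt{n/m}\,/|z|$. Up to logarithms, the usual estimate of $\|\tilde A-A\|$ gives $s_{\min}(z-A)/|z|=O(\epsilon_z)$. If $m\le n^2$ and $|z|\le2\|A\|_F$, then (10) and $\|A\|_1\le n\|A\|_F$ give
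$$s_{\min}(z-A)/|z|=O(\Lambda^{9/2}\epsilon_z^2).$$
This is the analogue for eigenvalues of the quadratic improvement in [15], with no condition on the rank.

In the recovery problem, each entry is observed independently with probability $p$, after the addition of independent centered noise. Let $\tilde A$ hold the observed values divided by $p$, with zeros elsewhere.

**Theorem 14.** *Suppose that $A$ has rank $r$, and that its entries and the noise variables have modulus at most $M$. With probability at least $1-\eta$, every eigenvalue $z$ of $\tilde A$ with $|z|\ge3M\sqrt{n/p}$ satisfies*
$$s_{\min}(z-A)\le CM\big(\sqrt{r/p}+\Lambda^{9/2}/p\big).$$

*Proof.* The matrix $\tilde A-A$ is a $(2M^2/p,\,2M/p)$-noise. Apply Theorem 10. $\square$

## Appendix A. Proof of Lemma 8

We use the notation of (4), and write
$$D=D_{k-1},\quad d=d_{k-1},\quad\beta=\beta_k,\quad\gamma=\rho\|g\|^2,\quad P=e^{\beta H}-I,\quad\kappa=d/K^2,\quad\ell=L\sqrt K .$$
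All these quantities are fixed by the conditioning. Implied constants do not depend on $\varepsilon=\Lambda/K$, which we take sufficiently small.

**Step 1. Deterministic bounds.** By (5) and (7),
$$\gamma\le\rho\|H\|\le L^2\|H\|\le d/K^5.\tag{11}$$
Thus $b/2d\le\beta\le\beta_{k-1}$. It follows that
$$\operatorname{tr}\varphi(\beta H)\le N_*,\quad\|e^{\beta H}\|\le4N_*,\quad\beta\|H\|\le\Lambda,\quad\frac{\rho N_*}\beta\le\frac{2d}{K^3},\quad\frac{\ell^2}\beta\le\frac{2d}{K^5}.$$
For $x\ge0$ we have $x^2\le2\varphi(x)$ and $x(e^x-1)\le(2+x)\varphi(x)$. Hence
$$\beta\rho\operatorname{tr}H^2\le4d/K^3,\qquad\rho\operatorname{tr}HP\le4\varepsilon\kappa.\tag{12}$$

**Step 2. The event.** Let $\mathcal E=\mathcal E_k$ be the event that
$$|u|\le2\ell\|g\|,\qquad|\xi^*Hg|\le2\ell\|Hg\|,\qquad\|w\|\le2\sqrt\rho\|H\|_F+\ell\|H\|,$$
$$\xi^*H\xi\le\rho\operatorname{tr}H+\kappa+2\ell\|w\| .$$
For any linear map $M$, the convex set $\{x:\|Mx\|\le2\sqrt\rho\|M\|_F\}$ has probability at least $3/4$. By (1) and $2\sqrt\rho\le\ell$, each of the first three conditions fails with probability at most $\frac43e^{-K/16}$.

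For the fourth we use convexity, as in [1]. By Markov's inequality, the convex set $\{x:x^*Hx\le\rho\operatorname{tr}H+\kappa\}$ has probability at least $\kappa/2$. If $\xi$ is within $\ell$ of a point $x$ of this set, then $\xi^*H\xi\le x^*Hx+2\ell\|H\xi\|$. Therefore
$$\mathbb P(\mathcal E^c)\le(4+2/\kappa)e^{-K/16}\le e^{-2\Lambda},$$
where we used $\kappa\ge2e^{-8-\Lambda}/K^2$, which follows from (3).

On $\mathcal E$, Step 1 gives
$$|u|\le2/K^2,\qquad\beta\|w\|^2=O(d/K^3),\qquad\ell\|w\|=O(d/K^4).$$
In particular, $G_k$ exists. Since $d\le D\le1$ and $\beta\|g\|^2\le\Lambda$, we also have on $\mathcal E$
$$1-\xi^*H\xi\ge(1-O(K^{-2}))D,\qquad\beta\|g\|\|w\|=O(1/K).\tag{13}$$

We will use the following fact twice. The polynomial $1+x+x^2$ is positive, and it is at least $e^x$ for $x\le1$. So any real random variable $Y$ with $Y\le1$ on $\mathcal E$ satisfies
$$\mathbb E[e^Y\mathbf 1_{\mathcal E}]\le\exp(\mathbb EY+\mathbb EY^2).\tag{14}$$

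**Step 3. The trace.** By (4),
$$D_k=D+\rho\|v\|^2(1-\xi^*H\xi)-2\rho\operatorname{Re}(\xi^*Hv).$$
Let $Z=2\rho\operatorname{Re}(\xi^*Hg)/D$, which has mean zero. By (11), $\mathbb EZ^2\le16\gamma/K^9$. On $\mathcal E$ we have $Z^2\le16\gamma/K^9$ and $\rho|u||\xi^*Hg|\le4\gamma d/K^4$. Together with (13), this shows that on $\mathcal E$
$$D_k/D\ge1+\gamma-Z-O(\gamma/K^2)>0 .$$
Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$S_k-S_{k-1}\le Z-\gamma/\Lambda+O(\gamma/K^2)\le Z-\frac{\gamma}{2\Lambda}.$$
Since $\Lambda^2\mathbb EZ^2\le\gamma/2$, the first inequality of the lemma follows from (14) with $Y=\Lambda Z$.

**Step 4. Expanding the trace exponential.** Put
$$a=\gamma\operatorname{tr}HP,\qquad p=g^*Pg .$$
The function $s\mapsto\operatorname{tr}\varphi(e^s\beta H)$ is convex, with derivative $\beta\operatorname{tr}HP$ at $0$. As $\beta_{k-1}=e^{(1+1/\Lambda)\gamma}\beta$,
$$\operatorname{tr}\varphi(\beta H)\le N_{k-1}-(1+1/\Lambda)\beta a.\tag{15}$$

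On $\mathcal E$, (4) and (13) give $0\preceq H_k\preceq H+X$, where
$$X=vw^*+wv^*-\kappa gg^*,\qquad\beta\|X\|_F=O(1/K).\tag{16}$$
Since $\varphi$ increases on $[0,\infty)$, we have $N_k\le\operatorname{tr}\varphi(\beta(H+X))$.

Define a Hilbert norm on Hermitian matrices by
$$[X]^2=\beta^2\int_0^1\operatorname{tr}\big(Xe^{s\beta H}Xe^{(1-s)\beta H}\big)\,ds\ \le\ \beta^2\|e^{\beta H}\|\,\|X\|_F^2 .$$
The function $f(t)=\operatorname{tr}e^{\beta(H+tX)}$ has $f''(0)=[X]^2$. By Stahl's theorem [21], $f(t)=\int e^{ts}\,d\mu(s)$ for a positive measure $\mu$ on $[-\beta\|X\|,\beta\|X\|]$. So $f''(t)\le e^{\beta\|X\|}[X]^2$ on $[0,1]$, and
$$N_k\le\operatorname{tr}\varphi(\beta H)+\beta\operatorname{tr}PX+\tfrac12e^{\beta\|X\|}[X]^2 .$$
Here $\operatorname{tr}PX=2\operatorname{Re}\big(\xi^*HPg/(1-u)\big)-\kappa p$. Combining this with (15), we obtain on $\mathcal E$
$$N_k-N_{k-1}\le-\beta\big((1+1/\Lambda)a+\kappa p\big)+Z_1+Z_2,\tag{17}$$
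where
$$Z_1=2\beta\operatorname{Re}(\xi^*HPg),\qquad Z_2=\Big(4\beta|u||\xi^*HPg|+\tfrac12e^{\beta\|X\|}[X]^2\Big)\mathbf 1_{\mathcal E}.$$

**Step 5. The mean of $Z_2$.** We claim that
$$\mathbb EZ_2\le\beta\big((1+O(1/K))a+O(\varepsilon)\kappa p\big).\tag{18}$$

From $gg^*\preceq H$ and $\beta H\preceq P$ we get
$$\beta\|g\|^4\le p,\qquad\beta\|Hg\|^2\le\|H\|p .$$
Also $\|HPg\|^2\le\|H\|\operatorname{tr}(HP)\,p$, and $\rho\|H\|\le\kappa/K^3$ by (11). Therefore
$$\mathbb E|u||\xi^*HPg|\le\rho\|g\|\|HPg\|\le\sqrt{a\kappa p/K^3}\le\frac1K\Big(\frac aK+\kappa p\Big).\tag{19}$$
This handles the first term of $Z_2$.

For the second term, use $[X]^2\le(1+1/K)[vw^*+wv^*]^2+(1+K)\kappa^2[gg^*]^2$. Expanding the first square, we find that on $\mathcal E$
$$\tfrac12e^{\beta\|X\|}[X]^2\le(1+O(1/K))(Y_1+Y_2)+O(K\kappa^2)[gg^*]^2,$$
where
$$Y_1=\beta^2\int_0^1(g^*e^{s\beta H}g)(w^*e^{(1-s)\beta H}w)\,ds,\qquad Y_2=\beta^2\int_0^1|w^*e^{s\beta H}g|\,|w^*e^{(1-s)\beta H}g|\,ds .$$

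In $Y_1$, the first factor is at most $g^*e^{\beta H}g=\|g\|^2+p$. The second has mean at most $\rho\operatorname{tr}(H^2e^{(1-s)\beta H})$. Integrating in $s$ and using (12),
$$\mathbb EY_1\le\beta\rho(\|g\|^2+p)\operatorname{tr}HP\le\beta(a+4\varepsilon\kappa p).$$

The function $s\mapsto\|He^{s\beta H}g\|$ is log-convex. Together with the Cauchy–Schwarz inequality and (19), this gives
$$\mathbb EY_2\le\beta^2\rho\|Hg\|\,\|He^{\beta H}g\|\le\beta\rho\|H\|p+\beta\Lambda\rho\|g\|\|HPg\|=O(\varepsilon)\,\beta\Big(\frac aK+\kappa p\Big).$$

By log-convexity again,
$$[gg^*]^2\le\beta^2\|g\|^2(\|g\|^2+p)\le(1+\Lambda)\beta p .$$
As $\kappa\le K^{-2}$, we get $K\kappa^2[gg^*]^2=O(\varepsilon)\beta\kappa p$. Adding these estimates proves (18).

**Step 6. Conclusion.** Let $\theta=2\Lambda/N_*$. By (13), (16) and $\|e^{\beta H}\|\le4N_*$, on $\mathcal E$ we have
$$\theta|Z_1|=O(\varepsilon),\qquad0\le\theta Z_2=O(\varepsilon/K).$$
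In particular, $\theta\,\mathbb EZ_2^2=O(1/K)\,\mathbb EZ_2$. Moreover $\mathbb EZ_1=0$, and
$$\theta\,\mathbb EZ_1^2\le4\theta\beta^2\rho\|H\|^2\|P\|\,p=O(\Lambda^2\rho\|H\|)\,\beta p=O(\varepsilon)\beta\kappa p .$$
Now (14) and (18) give
$$\mathbb E\big[e^{\theta(Z_1+Z_2)}\mathbf 1_{\mathcal E}\big]\le\exp\Big(\theta\beta\big((1+O(\varepsilon/\Lambda))a+O(\varepsilon)\kappa p\big)\Big).$$
For small $\varepsilon$, the negative term in (17) outweighs this exponent. This proves the second inequality of the lemma. $\square$

## Appendix B. Proof of Theorem 5

We may assume that $t\ge4$. Put $\alpha=\frac t2\sqrt{\rho/\delta}$ and $r_0=\rho^2/\alpha^4=16\delta^2/t^4\le\delta/16$.

Let $E_s$ have independent complex Brownian entries of variance $s$, so that $E_\rho$ is distributed as $E$. Set $G_s=(z-A-E_s)^{-1}$ and $X_s=\|G_s\|_F^{-2}$. Then $X_0\le\rho(1-\delta/2)$.

Since the inverse is holomorphic, Itô's formula gives $dG=G\,dE\,G$. Hence
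$$d\|G\|_F^2=\|G\|_F^4\,ds+2\operatorname{Re}\operatorname{tr}(GG^*G\,dE).$$
Put $r_s=\|GG^*G\|_F^2/\|G\|_F^6$, and note that $r_s\le\|G_s\|^4X_s^2$. A second application of Itô's formula gives
$$dX_s=-(1-2r_s)\,ds+dM_s,\qquad d\langle M\rangle_s=2r_sX_s\,ds,$$
where $M$ is a local martingale starting at $0$.

Let $\sigma$ be the first time at which $\|G_s\|\ge1/\alpha$, or $X_s\ge\rho$, or $s=\rho$. Before $\sigma$ we have $r_s\le r_0$, so $\mathbb EM_\sigma^2\le2r_0\rho^2$. Outside an event of probability at most $512/t^4$, we therefore have $M_\sigma<\delta\rho/4$, and then
$$0<X_\sigma\le\rho-\sigma-\delta\rho/8 .$$
This rules out $X_\sigma\ge\rho$ and $\sigma=\rho$. Thus $s_{\min}(z-A-E_\sigma)\le\alpha$.

It remains to add the rest of the noise. Let $W$ have independent standard complex Gaussian entries. Śniady's comparison theorem [18] (see also [4]) says the following. If each ordered singular value of $Y_1$ is at most the corresponding one of $Y_2$, then for every $c\ge0$, $s_{\min}(Y_1+cW)$ is stochastically dominated by $s_{\min}(Y_2+cW)$. The case of ties among the singular values follows by continuity.

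Take $Y_1=z-A-E_\sigma$, $c=\sqrt{\rho-\sigma}$ and $Y_2=\operatorname{diag}(T,\dots,T,\alpha)$. As $T\to\infty$, $s_{\min}(Y_2+cW)$ tends to $|\alpha+cW_{nn}|$. By the strong Markov property, the conditional probability that $s_{\min}(z-A-E_\rho)>2\alpha$ is at most $e^{-\alpha^2/\rho}\le e^{-t^2/4}$. This proves the theorem. $\square$
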